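# Generalization on the Unseen at Polynomial Width and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what a random features model learns on a part of the Boolean cube that is withheld during training. Abbe, Bengio, Lotfi and Rizk proved that it learns the min-degree interpolator when the target is sparse, the whole seen domain is available, and the width diverges before the dimension $d$. We remove these three conditions. If the smaller of the width and the sample size lies between $d^{\ell+\delta}$ and $d^{\ell+1-\delta}$, and the two are polynomially separated, then for every bounded target the model converges to the min-degree interpolator of the best degree-$\ell$ fit on the seen domain. A min-degree interpolator of degree $k$ is learned with $d^{k+\delta}$ features and samples, at an explicit rate, and the exponent $k$ is optimal. At infinite width we obtain the optimal rate $1/d$.

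## 1 Introduction

In logical and arithmetic tasks, whole families of inputs may be absent from the training data. The predictions on such inputs are decided by the implicit bias of the learner. Abbe et al. (2024) formalized this as *generalization on the unseen* (GOTU). Their main theorem states that a random features (RF) model trained on a sparse Boolean function selects the *min-degree (MD) interpolator*, whose Fourier mass lies on the lowest possible degrees.

That theorem concerns the iterated limit $N\to\infty$, then $d\to\infty$, where $N$ is the width. It uses exponentially many training points. Its proof also needs the features to span the range of the kernel, which has dimension $2^d$ for a non-polynomial activation. The extensions of Pushkin et al. (2024) likewise assume infinite width and complete data. Does the bias hold for a model of polynomial size, and how large must the model be?

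### 1.1 Our Main Contributions

1. We identify the function learned on the whole cube at polynomial width and sample size, for arbitrary bounded targets (Theorem 1).
2. We show that the threshold for learning an MD interpolator of degree $k$ is $d^k$, in both width and sample size, and we bound the error above it (Theorem 2).
3. In the original infinite-width setting, we replace sparsity by bounded degree, weaken the condition on the activation, and obtain the optimal rate (Theorem 3).

## 2 Generalization on the Unseen with Finite Resources

Let $\Omega=\{\pm1\}^d$. Fix $P$ and a nonempty $S^*\subseteq\{\pm1\}^P$. The *seen domain* is $S=S^*\times\{\pm1\}^{d-P}$, and its complement is unseen. These are the domains in the theorem of Abbe et al., but our target $f:\Omega\to\mathbb R$ may depend on all coordinates and may vary with $d$. For functions, $\|\cdot\|$ and $\|\cdot\|_S$ are the $L^2$ norms under the uniform measures on $\Omega$ and $S$, and inner products are marked likewise.

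**Definition 1 (Trained RF model).** For $w\in\mathbb R^{d+1}$, let $w\cdot x=w_0+\sum_{i=1}^dw_ix_i$ and $\phi_w(x)=\sigma(w\cdot x)$. Draw $w^1,\dots,w^N$ independently from $\mathcal N(0,\mathrm{Id}/d)$ and put $\phi_i=\phi_{w^i}$. Given inputs $x^1,\dots,x^n\in S$ labeled by $f$, the trained model is
$$\tilde f=\frac1{\sqrt N}\sum_{i=1}^Na_i\phi_i,$$
where $a$ has least norm among the minimizers of the mean squared training error. This is the limit of gradient flow from $a=0$.

**Definition 2 (Polynomial regime).** Fix $\delta,C_0>0$. The data are either *full*, meaning that the inputs enumerate $S$, or *sampled*, meaning that they are $n\le d^{C_0}$ independent uniform points of $S$. With $m=\min(n,N)$, we require
$$N\le d^{C_0},\qquad m\ge d^\delta,\qquad \max(n,N)\ge d^\delta m .$$

The last condition keeps the model away from the double descent peak at $n=N$.

## 3 Results

### 3.1 Preliminaries

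**Min-degree interpolators.** Write $h=\sum_T\hat h(T)\chi_T$ with $\chi_T(x)=\prod_{i\in T}x_i$, and let $\Pi_j$ be the projection onto degree $j$. The MD interpolator $\mathrm{MD}(f)$ is the function $h$ equal to $f$ on $S$ that minimizes $(\|\Pi_dh\|,\dots,\|\Pi_0h\|)$ lexicographically. If $p$ minimizes $\|f-p\|_S$ among polynomials of degree at most $\ell$, we put $\mathrm{MD}_\ell(f)=\mathrm{MD}(p)$. This does not depend on the choice of $p$.

**Activations.** Let $\lambda_j=\mathbb E_w\hat\phi_w(T)^2$ for $|T|=j$. We call $\sigma$ *expressive up to $\ell$* if $\lambda_j=\Omega(d^{-j})$ for all $j\le\ell$. This is condition (A2) of Abbe et al., and it holds if the Hermite coefficients of orders $0,\dots,\ell$ are nonzero. We call $\sigma$ *admissible* if it is continuous, polynomially bounded, and not a polynomial.

ReLU is admissible and expressive up to $2$. For all but countably many $b$, the shifted ReLU $\max(t-b,0)$ is expressive up to every order.

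### 3.2 Main Theoretical Results

#### 3.2.1 Result Preview from an Example

Let $S=\{x_1=1\}$ and $f=x_1x_2x_3x_4$, so that $\mathrm{MD}(f)=x_2x_3x_4$. Representing this function costs $\|a\|^2$ of order $d^3$. Adding $1-x_1$ changes no training label and costs only order $d$. Therefore neither a small test error on $S$ nor a nearly minimal weight norm determines what happens on the unseen half. Theorem 2 shows that no such term appears once $m\ge d^{3+\delta}$.

For a dense example, take $f=x_1\mathrm{Maj}(x_2,\dots,x_d)$ with $d$ even and $m\approx d^{3/2}$. Theorem 1 says that the model learns $\sqrt{2/(\pi d)}\sum_{i\ge2}x_i$ on both halves of the cube.

#### 3.2.2 Results for Finite Width

**Theorem 1.** *Let $\sigma$ be admissible and expressive up to $\ell$, and let $|f|\le1$. In the polynomial regime, if $d^{\ell+\delta}\le m\le d^{\ell+1-\delta}$, then*
$$\|\tilde f-\mathrm{MD}_\ell(f)\|\to0\quad\text{in probability as }d\to\infty.$$

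**Theorem 2.** *Fix $k$. Let $\sigma$ be admissible and expressive up to $k$, and let $\mathrm{MD}(f)$ have degree at most $k$ and norm at most $1$. The following hold in the polynomial regime.*

*(i) For every $\varepsilon>0$, with probability tending to one,*
$$\|\tilde f-\mathrm{MD}(f)\|^2\le d^\varepsilon\Big(\frac{d^k}{\min(n,N)}+\frac1d\Big).$$
*If $\sigma$ is expressive up to $k+1$, the term $1/d$ improves to $1/d^2$.*

*(ii) If $\min(n,N)\le d^{k-\delta}$, then $\|\tilde f-\mathrm{MD}(f)\|\ge\|\Pi_k\mathrm{MD}(f)\|-o_{\mathbb P}(1)$.*

*Proof Sketch.* By removing one neuron at a time, we show that $\tilde f$ is close to an infinite-width predictor whose features are reweighted by a function $g(w)$. The reweighted kernel need not be diagonal in the Fourier basis, so high-degree terms can contribute to low-degree coefficients. To leading order, these contributions are discrete derivatives. The space of MD interpolators is closed under such derivatives, so the bias survives. The full proofs are in Appendix A.

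**Remark 1 (Weight decay).** If $\|a\|^2/N$ is added to the loss, Theorem 2(i) holds without the condition $\max(n,N)\ge d^\delta m$. This is proved in Appendix A.5.

**Remark 2 (Other domains).** Some restriction on $S$ is necessary. Adding one point to $\{x_1=1\}$ changes the MD interpolator of $f=x_1$ from $1$ to $x_1$, yet a polynomial sample misses that point with high probability.

#### 3.2.3 Results for Infinite Width

**Theorem 3.** *Fix $k$. Let $\sigma$ be continuous and expressive up to $k$, with $\mathbb E_{Z\sim\mathcal N(0,2)}\sigma(Z)^4<\infty$. Suppose that the data are full and $\deg\mathrm{MD}(f)\le k$. For large $d$, the model converges almost surely as $N\to\infty$ to a function $f_\infty$ with*
$$\|f_\infty-\mathrm{MD}(f)\|\le\frac{C(P,k,\sigma)}d\,\|\mathrm{MD}(f)\|.$$

A function of the first $P$ coordinates has $k\le P$, so this contains the theorem of Abbe et al. The rate is attained: for $S=\{x_1=1\}$ and $f=1$, one has $f_\infty=(\lambda_0+\lambda_1x_1)/(\lambda_0+\lambda_1)$.

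## 4 Related Literature

The closest works on GOTU are those of Abbe et al. (2024) and Pushkin et al. (2024). The latter treats non-Boolean inputs. It also dispenses with sparsity for polynomial activations, by sending the scale of the weights to zero after the width has diverged. We keep the standard scale.

RF models were introduced by Rahimi and Recht (2007). Without distribution shift, Ghorbani et al. (2021) and Mei et al. (2022) showed that they fit a polynomial whose degree is set by $\min(n,N)$. Hu et al. (2024) and Defilippis et al. (2024) give finer descriptions of the test error. For $S=\Omega$, Theorem 1 is a version of the result of Mei et al. We borrow their decoupling argument and the idea that the high-degree part of $\sigma$ acts as a ridge penalty. These works measure error under the training distribution, which does not control the unseen domain.

Covariate shift was studied by Tripuraneni et al. (2021) for RF models in the proportional regime, where only linear functions are learned, and by Canatar et al. (2021) for kernels, using the replica method.

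The algebra in Lemma 2 is a Boolean counterpart of the least interpolation of de Boor and Ron (1990), whose interpolation space is graded and closed under differentiation. Theorem 3 is akin to the flat limits of kernel interpolation studied by Driscoll and Fornberg (2002) and Schaback (2005).

## 5 Conclusions and Future Directions

The min-degree bias of RF models holds for dense targets, and it appears at the same polynomial scale at which the corresponding degree becomes learnable. We have not treated the critical scales $m\asymp d^k$, polynomial activations at finite width, or domains that constrain a growing number of coordinates. The last case includes the Hamming balls that arise in length generalization.

## Appendix A. Proofs

Constants may depend on $P,\sigma,k,\ell,\delta,C_0$, but not on $d$. Following Erdős et al. (2013), we write $Y\prec Y'$ if $\mathbb P(Y>d^\varepsilon Y')\le d^{-q}$ for all fixed $\varepsilon,q>0$ and all large $d$. For deterministic quantities this means $Y\le d^{o(1)}Y'$. The relation is stable under polynomially many union bounds. It passes to expectations when $Y$ has polynomially bounded moments and $Y'\ge d^{-O(1)}$ is deterministic.

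We use three standard facts.

- A polynomial of degree $L$ in Gaussians or uniform signs has $L^p$ norm at most $(p-1)^{L/2}$ times its $L^2$ norm, for $p\ge2$ (hypercontractivity; O'Donnell, 2014).
- A $1$-Lipschitz function of $w$ deviates from its mean by more than $t$ with probability at most $2e^{-dt^2/2}$.
- If $Y$ is a Hilbert-valued function of independent variables and $Y_i$ does not depend on the $i$-th one, then $\mathbb E\|Y-\mathbb EY\|^2\le\sum_i\mathbb E\|Y-Y_i\|^2$ (Efron–Stein).

### A.1 The Space of Min-Degree Interpolators

Let $\mu_s$ be the coefficients of $\sigma$ in the orthonormal Hermite basis of $\mathcal N(0,1+1/d)$. They converge to the standard Hermite coefficients as $d\to\infty$. With $r(x,x')=(1+\sum_ix_ix_i')/(d+1)$,
$$K(x,x'):=\mathbb E_w\phi_w(x)\phi_w(x')=\sum_s\mu_s^2\,r(x,x')^s .$$
As an operator on $L^2(\Omega)$, this kernel satisfies $K\chi_T=\lambda_{|T|}\chi_T$. The orders of magnitude in the next lemma are due to Abbe et al. (2022, 2024).

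**Lemma 1.** *The sequence $\lambda_j$ is nonincreasing, and $\mu_j^2\,j!/(d+1)^j\le\lambda_j\le C/\binom dj$.*

*Proof.* For uniform signs $z_i$, we have $\lambda_j=\sum_s\mu_s^2(d+1)^{-s}\,\mathbb E[(1+\sum_iz_i)^sz_1\cdots z_j]$. All terms are nonnegative, and $s=j$ gives the lower bound. The upper bound follows from $\operatorname{tr}K=O(1)$. Monotonicity follows from
$$\mathbb E\Big[\Big(1+\sum_iz_i\Big)^sz_1\cdots z_j(1-z_{j+1})\Big]=\mathbb E\Big[\Big(\sum_{i\ne j+1}z_i\Big)^sz_1\cdots z_j\Big]\ge0.\qquad\blacksquare$$

Let $\mathcal V$ be the ideal of functions vanishing on $S$. Define
$$\mathcal T_j=\{\Pi_jv:v\in\mathcal V,\ \deg v\le j\},\qquad\mathcal M=\Big(\bigoplus_j\mathcal T_j\Big)^\perp,\qquad\mathcal M_\ell=\Pi_{\le\ell}\mathcal M .$$
Let $\mathcal V^*$ and $\mathcal M^*$ be the same objects for $S^*\subseteq\{\pm1\}^P$. Let $\partial_i\chi_T=\chi_{T\setminus\{i\}}$ if $i\in T$, and $\partial_i\chi_T=0$ otherwise.

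**Lemma 2.**

*(a) $L^2(\Omega)=\mathcal M\oplus\mathcal V$, and $\mathrm{MD}(f)$ is the $\mathcal M$-component of $f$.*

*(b) $\mathcal M=\bigoplus_{R\subseteq[d]\setminus[P]}\chi_R\mathcal M^*$, and $\mathcal M^*$ is invariant under all $\Pi_j$ and $\partial_i$.*

*(c) For each $v\in\mathcal V$ and each $j$, there is $v'\in\mathcal V$ with $\Pi_{\ge j}v'=\Pi_{\ge j}v$ and $\|v'\|\le C\|\Pi_{\ge j}v\|$. Also $\|\mathrm{MD}(f)\|\le C\|f\|_S$, and for every $F$,*
$$\|F-\mathrm{MD}(f)\|\le C\operatorname{dist}(F,\mathcal M)+C\|F-f\|_S.\tag{1}$$

*(d) Let $\sigma$ be expressive up to $\ell$, let $\nu$ vanish off $S$, and put $h=\Pi_{\le\ell}K\nu$. Then $\operatorname{dist}(h,\mathcal M_\ell)\le C\|h\|/d$.*

*Proof.* (a) Filtering $\mathcal V$ by degree gives $\sum_j\dim\mathcal T_j=\dim\mathcal V$. Let $h\in\mathcal M$, and let $v\in\mathcal V$ be nonzero of degree $j$. Adding $v$ to $h$ leaves the degrees above $j$ unchanged and increases the squared mass in degree $j$ by $\|\Pi_jv\|^2>0$. Thus $h=\mathrm{MD}(h)$ and $\mathcal M\cap\mathcal V=0$. Counting dimensions finishes the proof.

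(b) A function $\sum_R\chi_Rv_R(x_1,\dots,x_P)$ lies in $\mathcal V$ exactly when every $v_R$ lies in $\mathcal V^*$. This gives the decomposition. Invariance under $\Pi_j$ is immediate. If $v\in\mathcal V$ has degree at most $j$, the adjoint of $\partial_i$ sends $\Pi_jv$ to $\Pi_{j+1}(x_iv)\in\mathcal T_{j+1}$. So $\partial_i$ preserves $\mathcal M$, and likewise $\mathcal M^*$.

(c) In each orthogonal block $R$, the first two claims concern one of finitely many linear maps on a space of dimension at most $2^P$. They therefore hold with a constant depending only on $P$. For (1), write $F-\mathrm{MD}(f)=(F-\mathrm{MD}(F))+\mathrm{MD}(F-f)$, and note that $\mathrm{Id}-\mathrm{MD}$ is bounded and vanishes on $\mathcal M$.

(d) We have $\mathcal T_0=0$. For $t\in\mathcal T_j$ with $1\le j\le\ell$, part (c) gives $v\in\mathcal V$ with $\Pi_{\ge j}v=t$ and $\|v\|\le C\|t\|$. Since $\langle\nu,v\rangle=0$,
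$$|\langle h,t\rangle|=\lambda_j|\langle\nu,\Pi_{<j}v\rangle|\le C\frac{\lambda_j}{\lambda_{j-1}}\|h\|\|t\|\le\frac Cd\|h\|\|t\|.\qquad\blacksquare$$

*Proof (Theorem 3).* Almost surely, the features eventually span the range of $K$, which contains $\mathrm{MD}(f)$, and their empirical second moment converges to $K$. Hence $\tilde f$ converges to the interpolator $F$ in this range that minimizes $\langle F,K^\dagger F\rangle$. By Lagrange multipliers, $F=K\nu$ for some $\nu$ vanishing off $S$.

Apply Lemma 2(c) to $F-\mathrm{MD}(f)$. It gives $v\in\mathcal V$ with $\Pi_{>k}v=\Pi_{>k}F$ and $\|v\|\le C\|\Pi_{>k}F\|$. Then
$$\|\Pi_{>k}F\|^2\le\lambda_{k+1}\langle\nu,\Pi_{>k}F\rangle=-\lambda_{k+1}\langle\nu,\Pi_{\le k}v\rangle\le\frac Cd\|F\|\,\|\Pi_{>k}F\|.$$
Together with Lemma 2(d), this gives $\operatorname{dist}(F,\mathcal M)\le C\|F\|/d$. By (1), $\|F-\mathrm{MD}(f)\|\le C\|F\|/d$, and the claim follows for large $d$. ∎

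### A.2 Reweighted Features

Write $w=(u,z)$, where $u=(w_1,\dots,w_P)$ and $z$ collects the other coordinates. Call a smooth deterministic function $g:\mathbb R^{d+1}\to(0,\infty)$ a *regular weight* if:

- $g$ is even in each $w_i$ with $i>P$;
- $g\prec1$, uniformly in $w$;
- $1/g$ and all $u$-derivatives of $g$ of order at most $P+2$ have absolute value $\prec(1+\|w\|)^C$, uniformly in $w$.

**Lemma 3.** *Let $\sigma$ be admissible and expressive up to $\ell$, let $g$ be a regular weight, and let $\nu$ vanish off $S$. Put $F=\mathbb E_w[g(w)\langle\phi_w,\nu\rangle\phi_w]$ and $\eta=d^{-(\ell+1)/2}\langle\nu,K\nu\rangle^{1/2}$. Then, uniformly in $\nu$,*
$$\operatorname{dist}(F,\mathcal M_\ell)\prec\|F\|/d+\eta .$$

*Proof.* Put $\xi_T=\hat\phi_w(T)$ and $G_{TT'}=\mathbb E[g\,\xi_T\xi_{T'}]$, so that $\hat F(T)=\sum_{T'}G_{TT'}\hat\nu(T')$. Let $V=T\triangle T'$.

*Step 1: entries.* For $i\in[d]$, the function $\xi_T$ is odd in $w_i$ if $i\in T$, and even otherwise. Hence $G_{TT'}=0$ unless $V\subseteq[P]$. Each row and column of $G$ thus has at most $2^P$ nonzero entries, so entrywise bounds give operator norm bounds.

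In $G_{TT'}$ we may replace $g$ by its part that is odd in $u_i$ for $i\in V$ and even in the other $u_i$. By Taylor's theorem this part is
$$u_V\,g_V(z)+O\big(d^{o(1)}\|u\|^{|V|+2}(1+\|w\|)^C\big),$$
where $u_V=\prod_{i\in V}u_i$ and $g_V(z)$ is the mixed derivative of $g$ in these variables at $u=0$. Outside an event of probability $d^{-\omega(1)}$, we have $\|u\|\le d^{-1/2}\log d$ and $\|w\|\le2$. For $|T|\le\ell$, Cauchy–Schwarz therefore gives
$$|G_{TT'}|\prec d^{-(|T|+|V|)/2}\lambda_{|T'|}^{1/2},\qquad\big|G_{TT'}-\mathbb E[u_Vg_V\xi_T\xi_{T'}]\big|\prec d^{-1-(|T|+|V|)/2}\lambda_{|T'|}^{1/2}.\tag{2}$$

*Step 2: high degrees.* If $t$ is a unit function supported on degrees above $\ell$, then
$$|\langle F,t\rangle|=|\mathbb E[g\langle\phi_w,\nu\rangle\langle\phi_w,t\rangle]|\prec\eta$$
by Lemma 1. So $\|\Pi_{>\ell}F\|\prec\eta$. Since $|T|+|V|\ge|T'|$, (2) shows that the sets $T'$ with $|T'|>\ell$ contribute a function of norm $\prec\eta$ to $\Pi_{\le\ell}F$.

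*Step 3: low degrees.* Let $h=\Pi_{\le\ell}K\nu$, and let $M_{TT'}=G_{TT'}/\lambda_{|T'|}$ for $|T|,|T'|\le\ell$. Step 2 says that $\|F-Mh\|\prec\eta$. By (2), $|M_{TT'}|\prec d^{-|T\setminus T'|}$. Define
$$M^0_{TT'}=\lambda_{|T'|}^{-1}\,\mathbb E[u_Vg_V\xi_T\xi_{T'}]\quad\text{if }T\subseteq T'\text{ and }V\subseteq[P],$$
and $M^0_{TT'}=0$ otherwise. Then $\|M^0\|\prec1$ and $\|M-M^0\|\prec1/d$.

Permuting the coordinates in $[P]\setminus V$ shows that $M^0_{T,T\cup V}$ depends only on $V$, $|T|$ and $R=T\setminus[P]$. On each block $R$, the operator $M^0$ is therefore a linear combination of the operators $\Pi_j\prod_{i\in V}\partial_i$. By Lemma 2(b), it preserves $\mathcal M_\ell$.

Each block of $M^0$ is triangular and has size at most $2^P$. Its diagonal entries are at least $d^{-o(1)}$, because $g\ge d^{-o(1)}$ on $\|w\|\le2$. Thus $\|(M^0)^{-1}\|\prec1$. From $\|F-M^0h\|\prec\|h\|/d+\eta$ we now get $\|h\|\prec\|F\|+\eta$. Finally, Lemma 2(d) gives $\operatorname{dist}(M^0h,\mathcal M_\ell)\prec\|h\|/d$. ∎

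### A.3 Concentration Estimates

From now on, $\sigma$ is admissible and we work in the polynomial regime. A function $h$ is represented in $H=\mathbb R^n$ by the vector $(h(x^j)/\sqrt n)_j$. Let $y\in H$ represent the target. Let $\Phi$ be the $n\times N$ matrix whose columns represent the $\phi_i$, and let
$$\Sigma=\mathbb E_w\phi_w\phi_w^\top=\big(K(x^j,x^l)/n\big)_{j,l}.$$

For a function $\psi$ on $\mathbb R$, let $\psi_L$ be its Hermite truncation to degree $L$ under $\mathcal N(0,1+1/d)$. The kernel of $\psi-\psi_L$ is bounded by $\mathbb E[\psi^2]\,|r|^{L+1}$. The Schur test therefore gives
$$\mathbb E_w\big\langle(\psi-\psi_L)(w\cdot x),h\big\rangle_S^2\le C_L\,\mathbb E[\psi^2]\,d^{-(L+1)/2}\|h\|_S^2.\tag{3}$$
We write $\tau=\sigma-\sigma_L$.

**Lemma 4.** *Let $z_1,\dots,z_M$ be i.i.d. vectors with $M\le d^{O(1)}$, second moment matrix $\Lambda$, and $\mathbb E\|z_1\|^p\le C_p$ for all $p$. For $d^{-O(1)}\le t\le1$ there is $\kappa\prec1$ such that*
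$$\pm\Big(\sum_iz_iz_i^\top-M\Lambda\Big)\preceq tM\Lambda+\frac\kappa t\,\mathrm{Id}.$$

*Proof.* We use the following inequality (Tropp, 2015, Theorem 7.7.1). Let $Y_i$ be independent centered symmetric matrices with $\|Y_i\|\le b$ and $\sum_i\mathbb EY_i^2\preceq W$. For $t\ge\|W\|^{1/2}+b/3$,
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le\frac{8\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+bt/3}\Big).$$
Truncating at $\|z_i\|\le d^\varepsilon$ changes the sum with probability $d^{-\omega(1)}$, and changes $\Lambda$ by $d^{-\omega(1)}$ in norm. After truncation, let $Y_i$ be the centered outer product of $(M\Lambda+d^{3\varepsilon}t^{-2})^{-1/2}z_i$ with itself. We may take $b=t^2d^{-\varepsilon}$. The variance matrix has norm at most $b$ and trace at most $Mb^2$. Adding a rank-one matrix gives $W$ with $\|W\|=b$ and $\operatorname{tr}W\le(M+1)b$. The failure probability is at most $8(M+1)e^{-d^\varepsilon/3}$. ∎

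**Lemma 5.** *For sampled data, $n\Sigma\succeq c\,\mathrm{Id}$ with probability $1-d^{-\omega(1)}$, for a constant $c>0$. If $N>n$, then $\|(\Phi\Phi^\top)^{-1}\|\prec n/N$. If $N<n$, then $\|(\Phi^\top\Phi)^{-1}\|\prec1$.*

*Proof.* For sampled data, Hoeffding's inequality shows that with probability $1-d^{-\omega(1)}$,
$$\max_{j\ne l}|r(x^j,x^l)|\le d^{-1/3}.\tag{4}$$
Since $\sigma$ is not a polynomial, some $\mu_s$ with $s>3C_0$ has a nonzero limit. Then $n\Sigma\succeq\mu_s^2(r(x^j,x^l)^s)_{j,l}\succeq c\,\mathrm{Id}$ by diagonal dominance. Lemma 4 with $t=1/2$, applied to the columns of $\Phi$, gives the second claim because $N/n\ge d^\delta$.

For the third claim, consider $\Gamma_S=(\langle\phi_i,\phi_j\rangle_S)_{i,j}$. Subtract the Gram matrix of the functions $\sigma_L(w^i\cdot x)$, which is positive semidefinite. By (3) and independence, the off-diagonal part of the remainder has expected squared Frobenius norm at most $C_LN^2d^{-(L+1)/2}$. The diagonal entries are $\mathbb E_{x\in S}(\sigma^2-\sigma_L^2)(w^i\cdot x)$, with mean $\mathbb E\tau^2\ge c_L>0$.

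These diagonal entries are at least $c_L/2$ with probability $1-e^{-\Omega(d)}$. To see this, split $\sigma^2$, and each monomial of $\sigma_L^2$, into a Lipschitz function and a function bounded by $\varepsilon(1+t^2)^{C_L}$. The first part gives an $O(1)$-Lipschitz function of $w^i$, which concentrates. The second contributes $O_L(\varepsilon)$, both in mean and whenever $\|w^i\|\le2$.

Given $q$, a large $L$ thus yields $\Gamma_S\succeq(c_L/4)\mathrm{Id}$ with probability at least $1-d^{-q}$. Hence $\|\Gamma_S^{-1}\|\prec1$, which settles the case of full data. For sampled data, condition on weights with $\max_i\|w^i\|\le2$ and apply Lemma 4 to $z_j=(\phi_i(x^j)/\sqrt N)_i$. This gives $\Phi^\top\Phi\succeq\Gamma_S/2-(2\kappa N/n)\mathrm{Id}$, and $N/n\le d^{-\delta}$. ∎

Lemma 5 also holds with one or two features removed.

**Lemma 6.** *Let $w$ be independent of the data and of a random vector $v\in H$, jointly. For every fixed $q$,*
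$$\langle\phi_w,v\rangle_H^2\prec v^\top\Sigma v+d^{-q}\|v\|^2.$$
*Consequently, if $\Phi'$ is $\Phi$ with at most two specified columns removed, then*
$$\langle\phi_w,v\rangle_H^2\prec\big(\|\Phi'^\top v\|^2+\|v\|^2\big)/N.\tag{5}$$

*Proof.* Condition on $v$ and the data, and split $\sigma=\sigma_L+\tau$. The contribution of $\sigma_L$ is the orthogonal projection of $\langle\phi_w,v\rangle_H$ onto polynomials in $w$ of degree at most $L$. Its $L^p$ norm is therefore at most $C_{p,L}(v^\top\Sigma v)^{1/2}$. For full data, (3) and Markov's inequality handle $\tau$ once $L$ is large.

For sampled data, assume (4), fix an even $p$, and expand $\mathbb E_w(\sum_jv_j\tau(w\cdot x^j))^p$. The terms in which every index is repeated sum to at most $C_{p,L}\|v\|^p$.

Suppose an index $j$ occurs exactly once. The multiple correlation of $w\cdot x^j$ with the other Gaussians in the term is $O_p(d^{-1/3})$. Since $\tau$ has no Hermite component of degree at most $L$, the conditional expectation of $\tau(w\cdot x^j)$ given those Gaussians has $L^2$ norm $O_{p,L}(d^{-(L+1)/3})$. All such terms sum to at most $C_{p,L}d^{-(L+1)/3}n^{p/2}\|v\|^p$, which is at most $\|v\|^p$ for large $L$ and $d$.

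The contribution of $\tau$ thus has $L^p$ norm $O(\|v\|/\sqrt n)$. By Lemma 5 this is $O((v^\top\Sigma v)^{1/2})$. As $p$ is arbitrary, the first claim follows. For (5), Lemma 4 gives $(N-2)\Sigma\preceq2\Phi'\Phi'^\top+4\kappa\,\mathrm{Id}$. ∎

### A.4 Removing One Neuron

Assume that the labels are bounded by $d^{O(1)}$ and that $\|y\|\prec1$. Write $\tilde f=\sum_ic_i\phi_i$ with $c=\Phi^\dagger y$. It is convenient to use instead
$$c=(\Phi^\top\Phi+\rho)^{-1}\Phi^\top y,\qquad\rho=1/N.$$
By Lemma 5, this changes $c$ by $\prec1/N$ and $\tilde f$ by $\prec N^{-1/2}$, which is harmless in every bound below. We use this version unless stated otherwise. All the variables whose expectations we take then have polynomially bounded moments.

Put $\iota=1$ if $N>n$, and $\iota=\rho$ if $N<n$. Define
$$B=\iota(\Phi\Phi^\top+\rho)^{-1},\qquad J=(\rho/\iota)(\Phi^\top\Phi+\rho)^{-1}.$$
In both cases Lemma 5 gives $\|B\|\prec1$ and $\|J\|\prec1$. A superscript $(i)$ means that feature $i$ is removed. Since $B\Phi\Phi^\top B\preceq B$, inequality (5) gives
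$$\langle\phi_i,B^{(i)}h\rangle_H^2\prec\langle h,B^{(i)}h\rangle_H/N\tag{6}$$
whenever $h$ does not depend on $w^i$. The same holds with a second feature removed.

Let $A_i=N\langle\phi_i,B^{(i)}y\rangle_H$ and $D_i=\iota+\langle\phi_i,B^{(i)}\phi_i\rangle_H$. The standard leave-one-out identities are
$$c_i=\frac{A_i}{ND_i},\qquad J_{ii}=\frac1{D_i},\qquad c-c^{(i)}=\frac{A_i}NJe_i.\tag{7}$$
The first two follow from the Sherman–Morrison formula. For the third, $c^{(i)}$ minimizes the same quadratic as $c$ subject to having $i$-th entry zero, so $c-c^{(i)}=c_iJe_i/J_{ii}$. In particular, $1/D_i\prec1$.

**Lemma 7.** *There is a regular weight $g$ with $\mathbb E(1/D_1-g(w^1))^2\prec1/N$.*

*Proof.* In this proof we write $w$, $B$, $D$ for $w^1$, $B^{(1)}$, $D_1$. Let $\bar D(w)=\mathbb E[D\mid w]$.

*Step 1: $\mathbb E(D-\bar D)^2\prec1/N$.* We apply Efron–Stein conditionally on $w$. By (6), removing feature $i\ne1$ changes $D$ by
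$$\frac{\langle\phi_w,B^{(1,i)}\phi_i\rangle_H^2}{\iota+\langle\phi_i,B^{(1,i)}\phi_i\rangle_H}\prec\frac1N .$$
The squares of these changes sum to $\prec1/N$.

For sampled data we must also delete row $j$, keeping the normalization by $\sqrt n$. By the Schur complement formula, this changes $D$ by $\Delta_j=(B\phi_w)_j^2/B_{jj}$. Taking $h=e_j$ in (6) gives $\Delta_j\prec1/N$. If $n\le N$, it follows that $\sum_j\Delta_j\prec1$. If $n>N$, Lemma 5 gives $1-B_{jj}\prec\|\Phi^\top e_j\|^2\prec N/n$, so $\sum_j\Delta_j\prec\|B\phi_w\|^2\prec1$. In both cases $\sum_j\Delta_j^2\prec1/N$.

*Step 2: a polynomial approximation of $\bar D$.* For deterministic functions $h,h'$, put $\mathcal B(h,h')=\mathbb E\langle h,Bh'\rangle_H$. Then $\bar D(w)=\iota+\mathcal B(\phi_w,\phi_w)$, and
$$|\mathcal B(h,h')|\prec\|h\|_{L^4(S)}\|h'\|_{L^4(S)}.\tag{8}$$
With $x,x'$ independent and uniform on $S$, we can write
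$$\mathcal B(h,h')=\mathbb E[\beta_0(x)h(x)h'(x)]+\mathbb E[\beta(x,x')h(x)h'(x')],$$
where $\|\beta_0\|_S\prec1$ and $\|\beta\|_{L^2}\le d^{O(1)}$. For sampled data, take $\beta_0=\mathbb E[B_{11}\mid x^1]$ and $\beta=(n-1)\mathbb E[B_{12}\mid x^1,x^2]$. For full data, take $\beta_0=1$ and note that $\mathrm{Id}-B$ has rank at most $N$ and norm at most $1$.

Let $\psi=\sigma^2-\sigma_L^2$, and define the polynomial
$$Q(w)=\iota+\mathcal B\big(\sigma_L(w\cdot x),\sigma_L(w\cdot x)\big)+\langle\beta_0,\psi_L(w\cdot x)\rangle_S .$$
Then
$$\bar D-Q=\langle\beta_0,(\psi-\psi_L)(w\cdot x)\rangle_S+\mathbb E_{x,x'}\Big[\beta(x,x')\big(\tau(w\cdot x)\sigma(w\cdot x')+\sigma_L(w\cdot x)\tau(w\cdot x')\big)\Big].$$
By (3) and Cauchy–Schwarz, this has $L^1$ norm at most $C_Ld^{C-(L+1)/4}$ in $w$. Its $L^4$ norm is at most $C_Ld^C$. Here $C$ does not depend on $L$. Since $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$, a large fixed $L$ gives $\mathbb E(\bar D-Q)^2\le1/N$.

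By (8) and hypercontractivity, $Q$ and its derivatives of bounded order have absolute value $\prec(1+\|w\|)^{2L}$. Flipping a coordinate $i>P$ in all inputs and all weights preserves their joint law and all feature values, up to reordering the inputs in the case of full data. Hence $\mathcal B$ and $\beta_0$ are invariant under this flip, and $Q$ is even in $w_i$.

*Step 3: inversion.* Since $1/D\prec1$, there is a deterministic $t_0=d^{-o(1)}\le1$ with $\mathbb P(D<t_0)=d^{-\omega(1)}$. Fix a smooth nondecreasing $\zeta$ with $\zeta(t)=1/2$ for $t\le0$ and $\zeta(t)=t$ for $t\ge1$. Put $\theta(t)=1/(t_0\zeta(t/t_0))$ and $g=\theta(Q)$.

Every fixed derivative of $\theta$ is bounded by $d^{o(1)}$, as is $\theta$ itself, and $1/g\le1+|Q|$. So $g$ is a regular weight. When $D\ge t_0$, we have $|1/D-g|=|\theta(D)-\theta(Q)|\le d^{o(1)}|D-Q|$. Steps 1 and 2 finish the proof. ∎

**Proposition 8.** *Let $\sigma$ be expressive up to $\ell$, and suppose that $A_1^2\prec\alpha$ for a deterministic $\alpha\ge1$. For every $\varepsilon>0$, with probability tending to one,*
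$$\operatorname{dist}(\tilde f,\mathcal M_\ell)^2\le d^\varepsilon\Big(\frac{\|\tilde f\|^2}{d^2}+\frac\alpha N+\frac\alpha{d^{\ell+1}}\Big).$$

*Proof.* Let $X$ denote the data. By (7),
$$\sum_i\|\tilde f-\tilde f^{(i)}\|^2\le\frac{\max_iA_i^2}{N^2}\,\|J\|^2\sum_i\|\phi_i\|^2\prec\frac\alpha N.$$
Efron–Stein gives $\mathbb E\|\tilde f-\mathbb E[\tilde f\mid X]\|^2\prec\alpha/N$. By exchangeability, $\mathbb E[\tilde f\mid X]=\mathbb E[A_1\phi_1/D_1\mid X]$. Put $F=\mathbb E[g(w^1)A_1\phi_1\mid X]$. Jensen's inequality and Lemma 7 then give $\mathbb E\|\tilde f-F\|^2\prec\alpha/N$.

The functional $h\mapsto N\langle h,\mathbb E[B^{(1)}\mid X]y\rangle_H$ depends only on the values of $h$ on $S$. It therefore equals $\langle h,\nu\rangle$ for some $\nu$ vanishing off $S$. Since $w^1$ is independent of $(X,B^{(1)})$,
$$F=\mathbb E_w[g(w)\langle\phi_w,\nu\rangle\phi_w],\qquad\mathbb E\langle\nu,K\nu\rangle\le\mathbb EA_1^2\prec\alpha .$$
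Apply Lemma 3 and Markov's inequality. ∎

### A.5 Proof of Theorem 2

Let $f^*=\mathrm{MD}(f)$. It is bounded by $d^{O(1)}$, and its moments are bounded by hypercontractivity. Thus $\|y\|\prec1$.

(i) We have $f^*=\mathbb E_w[\langle\phi_w,K^\dagger f^*\rangle\phi_w]$, and the coefficient has second moment $O(d^k)$. Hence $\langle y,v\rangle_H^2\le Cd^k\,v^\top\Sigma v$ for all $v\in H$. Taking $v=By$ and using Lemma 4,
$$\langle y,By\rangle_H^2\prec\frac{d^k}N\big(\|\Phi^\top By\|^2+\|By\|^2\big)\prec\frac{d^k}N\langle y,By\rangle_H .$$
So $\langle y,By\rangle_H\prec d^k/N$, and the same holds for $B^{(i)}$. By (6) and (7), $A_i^2\prec d^k$ and $N\|c\|^2\prec d^k$.

The training residual $y-\Phi c=(\rho/\iota)By$ has squared norm $\prec d^k/N$. For full data, this squared norm is $\|\tilde f-f^*\|_S^2$. For sampled data, condition on weights with $\max_i\|w^i\|\le2$. Apply Lemma 4 to the vectors
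$$z_j=\big(\phi_1(x^j)/\sqrt N,\dots,\phi_N(x^j)/\sqrt N,\,f^*(x^j)\big)$$
and evaluate the quadratic forms at $(\sqrt Nc,-1)$. This gives
$$\|\tilde f-f^*\|_S^2\prec\|y-\Phi c\|^2+\frac{N\|c\|^2+1}n\prec\frac{d^k}m.\tag{9}$$
Now combine (1), (9) and Proposition 8 with $\alpha=d^k$. Take $\ell=k$, or $\ell=k+1$ under the stronger hypothesis. The term $\|\tilde f\|^2/d^2$ is absorbed using $\|\tilde f\|\le1+\|\tilde f-f^*\|$.

(ii) Use $c=\Phi^\dagger y$. Lemma 5 gives $N\|c\|^2\prec m$. We may assume that $\Pi_kf^*\ne0$, and we let $t$ be its normalization. Then $\langle\tilde f,t\rangle^2\le\|c\|^2\sum_i\langle\phi_i,t\rangle^2$, and the sum has mean $N\lambda_k=O(Nd^{-k})$. Hence $\langle\tilde f,t\rangle\to0$ in probability, while $\langle f^*,t\rangle=\|\Pi_kf^*\|$. ∎

*Proof (Remark 1).* The penalized solution is the vector $c$ of Appendix A.4 with $\rho=1$. Take $\iota=1$. Apart from the comparison with $\Phi^\dagger y$, the gap between $n$ and $N$ was used in (i) only to bound $\|B\|$, $\|J\|$ and, for $n>N$, $1/B_{jj}$. Now $\|B\|,\|J\|\le1$, and $1/B_{jj}\le1+(\Phi\Phi^\top)_{jj}\prec1$ for $n>N$. ∎

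### A.6 Proof of Theorem 1

The trained model is linear in the target, and Theorem 2(i) applies to $\mathrm{MD}_\ell(f)$ after rescaling by a constant. It remains to show that the model $\tilde h$ trained on $h=f-\mathrm{MD}_\ell(f)$ tends to zero. The function $h$ has bounded moments and is orthogonal in $L^2(S)$ to all polynomials of degree at most $\ell$. Let $y$ now represent $h$. By (1), it suffices to prove
$$\operatorname{dist}(\tilde h,\mathcal M_\ell)=o_{\mathbb P}(1)(1+\|\tilde h\|),\qquad\|\tilde h\|_S=o_{\mathbb P}(1)(1+\|\tilde h\|).\tag{10}$$

**Case $N<n$.** Let $\omega=d^{-\ell-1}+1/n$, so that $N\omega\le2d^{-\delta}$. By orthogonality, $\mathbb E\langle\phi_i,h\rangle_S^2\le C\lambda_{\ell+1}$. The full-data case of Lemma 6 gives $\langle\phi_i,h\rangle_S^2\prec d^{-\ell-1}$. For sampled data, $\langle\phi_i,y\rangle_H-\langle\phi_i,h\rangle_S$ is an average of $n$ conditionally independent centered variables, so its $L^p$ norms are $O_p(n^{-1/2})$. Thus
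$$\langle\phi_i,y\rangle_H^2\prec\omega,\qquad\|\Phi^\top y\|^2\prec N\omega .$$
By Lemma 5, each of $\|c\|^2$, $\|\Phi c\|^2$ and $\|\Phi^\top\Phi c\|^2$ is $\prec N\omega$. The same holds with feature $1$ removed.

We have $B^{(1)}y=y-v$ with $v=\Phi c^{(1)}$, and (5) gives $\langle\phi_1,v\rangle_H^2\prec\omega$. So Proposition 8 applies with $\alpha=1+N^2\omega$. Since $N\le d^{\ell+1}$, it gives the first part of (10). The argument for (9), without the last coordinate of $z_j$, gives
$$\|\tilde h\|_S^2\prec\|\Phi c\|^2+N\|c\|^2/n\prec N\omega,$$
which is the second part.

**Case $N>n$.** Here $\|B^{(1)}\|\prec n/N$, so (6) gives $A_1^2\prec n$. Proposition 8 with $\alpha=n$ gives the first part of (10). Let $p=\Pi_{\le\ell}\tilde h$. Since $\|\tilde h-p\|\le\operatorname{dist}(\tilde h,\mathcal M_\ell)$, it remains to show that $\|p\|_S=o_{\mathbb P}(1)$. For this we use $c=\Phi^\dagger y$.

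*Step 1: the high-degree kernel is nearly scalar on the data.* Let $K^>$ be the kernel of the features $\Pi_{>\ell}\phi_w$. Its diagonal is a constant $\gamma$, which is bounded above and, by Lemma 1, bounded away from zero. Write $(K^>(x^j,x^l))_{j,l}=\gamma\,\mathrm{Id}+\Delta$. We show that $\mathbb E\|\Delta\|\to0$ by decoupling, as in Mei et al. (2022).

We have $K^>(x,\cdot)=\Pi_{>\ell}\sum_{s>\ell}\mu_s^2r(x,\cdot)^s$. By hypercontractivity, $\Pi_{>\ell}$ is bounded on $L^q(\Omega)$ for each $q\ge2$. Hence $\Delta_{jl}^2\prec d^{-\ell-1}$, and every row of $\Delta$ has squared norm $\prec d^{-\delta}$.

Averaging over random subsets $E\subseteq[n]$ gives $\mathbb E\|\Delta\|\le4\max_E\mathbb E\|\Delta_{E,E^c}\|$. Given the inputs indexed by $E^c$, the rows of $\Delta_{E,E^c}$ are i.i.d. Their second moment matrix is at most $2^P\lambda_{\ell+1}(\gamma\,\mathrm{Id}+\Delta_{E^c,E^c})$.

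A matrix $Z$ with at most $n$ i.i.d. rows $z_j$ of second moment $\Lambda$ satisfies (Vershynin, 2012, Theorem 5.48)
$$\mathbb E\|Z\|\le(n\|\Lambda\|)^{1/2}+C\big(\log n\cdot\mathbb E\max_j\|z_j\|^2\big)^{1/2}.$$
Therefore $\mathbb E\|\Delta\|\le C\big(d^{-\delta}(\gamma+\mathbb E\|\Delta\|)\big)^{1/2}+d^{-\delta/2+o(1)}$, and so $\mathbb E\|\Delta\|\to0$.

*Step 2: the low-degree part is small.* Let $\Phi_>$ be the matrix of the features $\Pi_{>\ell}\phi_i$. By sign symmetry, the law of $(\Pi_{>\ell}\phi_w)(x)$ does not depend on $x$, so its moments are bounded. Apply Lemma 4 with $t=d^{-\delta/2}$ to the columns of $\Phi$ and of $\Phi_>$. Since $n\Sigma\succeq\gamma\,\mathrm{Id}+\Delta$,
$$\Phi\Phi^\top\succeq(1-o_{\mathbb P}(1))\frac{\gamma N}n\mathrm{Id},\qquad\Phi_>\Phi_>^\top\preceq(1+o_{\mathbb P}(1))\frac{\gamma N}n\mathrm{Id}.$$
The model interpolates, so $\|y-p\|_H=\|\Phi_>c\|\le(1+o_{\mathbb P}(1))\|y\|$. As $\mathbb E\|y\|^2=O(1)$, expanding the square gives
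$$\|p\|_H^2\le2\langle y,p\rangle_H+o_{\mathbb P}(1).\tag{11}$$

Let $\pi_1,\dots,\pi_M$ be an $L^2(S)$-orthonormal basis of the polynomials of degree at most $\ell$ restricted to $S$. Then $M=O(d^\ell)=O(nd^{-\delta})$. The $\pi_a$ have bounded moments by Lemma 2(c) and hypercontractivity. Lemma 4, applied to the vectors $(\pi_a(x^j)/\sqrt M)_a$, gives $\|p\|_S^2\le3\|p\|_H^2$ with probability tending to one.

Since $\langle h,\pi_a\rangle_S=0$, we have $\mathbb E\sum_a\langle y,\pi_a\rangle_H^2=O(M/n)$. Thus $|\langle y,p\rangle_H|\le o_{\mathbb P}(1)\|p\|_S$. Substituting both bounds in (11) gives $\|p\|_S=o_{\mathbb P}(1)$. ∎

## References

- E. Abbe, S. Bengio, A. Lotfi, and K. Rizk. Generalization on the unseen, logic reasoning and degree curriculum. *JMLR*, 25, 2024. arXiv:2301.13105.
- E. Abbe, E. Cornacchia, J. Hązła, and C. Marquis. An initial alignment between neural network and target is needed for gradient descent to learn. *ICML*, 2022.
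- C. de Boor and A. Ron. On multivariate polynomial interpolation. *Constructive Approximation*, 6, 1990.
- A. Canatar, B. Bordelon, and C. Pehlevan. Out-of-distribution generalization in kernel regression. *NeurIPS*, 2021.
- L. Defilippis, B. Loureiro, and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.
- T. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Computers & Mathematics with Applications*, 43, 2002.
- L. Erdős, A. Knowles, and H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. *Annales Henri Poincaré*, 14, 2013.
- B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49, 2021.
- H. Hu, Y. M. Lu, and T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160, 2024.
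- S. Mei, T. Misiakiewicz, and A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis*, 59, 2022. arXiv:2101.10588.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- D. Pushkin, R. Berthier, and E. Abbe. On the minimal degree bias in generalization on the unseen for non-Boolean functions. *ICML*, 2024. arXiv:2406.06354.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- R. Schaback. Multivariate interpolation by polynomials and radial basis functions. *Constructive Approximation*, 21, 2005.
- N. Tripuraneni, B. Adlam, and J. Pennington. Covariate shift in high-dimensional random feature regression. arXiv:2111.08234, 2021.
- J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.
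- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press, 2012. arXiv:1011.3027.
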